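\documentclass[a4paper,10pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\prob}{\mathsf{prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cc}{\mathfrak{c}}

\begin{document}

\title{Approximating Acceptance Probabilities of CTMC-Paths:\\ A Short Proof by Digital Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Fu gave a finite difference scheme for the probability that a path of a finite continuous-time Markov chain (CTMC) is accepted by a multi-clock deterministic timed automaton (DTA). Fu's main theorem states that for step size $1/m$ with $m>2|V|^2$, where $V$ is the vertex set of the product region graph, the scheme has a unique solution, whose error is at most an explicit constant times $1/m$. We give a short, self-contained proof of this theorem, with the same constant and for all $m\ge|V|$. The proof needs no continuity of the acceptance probability and no integral or differential equation for it. It evaluates the solution of the scheme along a random path with rounded time stamps, where this solution is almost a martingale.
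\end{abstract}

\section{Introduction}

Continuous-time Markov chains (CTMCs) are a standard model for systems whose events occur after random delays. Real-time requirements on such systems can be written in a logic such as CSL~\cite{BHHK03}, or as a deterministic timed automaton (DTA)~\cite{AD94} that reads the path of the chain. In the second case, verification amounts to computing the probability that the automaton accepts. Automata with several clocks arise when several deadlines have to be watched at once.

Donatelli~\emph{et al.}~\cite{DHS09} solved this problem for one clock. Chen~\emph{et al.}~\cite{CHKM11} described the acceptance probability for any number of clocks by integral equations, and Barbot~\emph{et al.}~\cite{BCHKM11} proposed a discretization without an error estimate. Fu~\cite{Fu12} (see also~\cite{FuThesis}) then introduced a finite difference scheme and proved that, on a fine enough grid, it is uniquely solvable with an explicit first-order error bound. Later, Feng~\emph{et al.}~\cite{FKLXZ18} gave a different numerical method, based on ordinary differential equations.

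The proof in~\cite{Fu12} substitutes the acceptance probability into the scheme. To bound the residual, it establishes the integral equations, Lipschitz continuity and formulas for directional derivatives. To pass from the residual to the error, it unfolds the scheme into a second one and bounds a matrix series. This last step rests on a construction of $\delta$-wide paths, adapted from Br\'azdil~\emph{et al.}~\cite{BKKKR10,BKKKR11}, and on tracking those paths on the grid. We know of no earlier proof along other lines.

We contribute a short proof of this result, \cite[Theorem~6]{Fu12}, which makes the opposite substitution: the solution $h$ of the scheme is evaluated along the true random run, with clocks read digitally. Apart from the equations of the scheme, all we need to know about $h$ is that $0\le h\le1$. There are two main steps.
\begin{itemize}\itemsep0pt
\item The time stamps of a suitable accepting run can range over a whole simplex. A grid point of the simplex gives unique solvability, and its volume bounds the expected number of jumps until acceptance is decided.
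\item For step size $1/m$, each jump changes the expected value of $h$ by $O(1/m)$. Summing over the jumps gives the error bound.
\end{itemize}
We obtain Fu's constant, with the hypothesis $m>2|V|^2$ relaxed to $m\ge|V|$; here $|V|$ is the number of vertices of the product region graph. Besides elementary probability, we use only the basic properties of clock regions~\cite{AD94}.

Several ingredients are borrowed. The scheme, its reading as a finite Markov chain, and the device of waiting until all clocks reach their largest constants come from~\cite{Fu12}. Stopping a run once its outcome is decided, and bounding that time block by block, follows~\cite{BKKKR11}. Rounding time stamps is the digitization of Henzinger~\emph{et al.}~\cite{HMP92}. The simplices obtained by ordering fractional parts are classical; see Stanley's triangulation as described in~\cite[Section~2]{LP07}, and~\cite{BM00,ABD15} for simplices and volumes in the theory of timed automata. The final summation is the usual proof of Dynkin's formula.

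Section~2 fixes the definitions. Section~3 constructs the simplex and bounds the decision time. Section~4 recalls the scheme and proves the theorem, and Section~5 concludes.

\section{Preliminaries}

The models are those of~\cite{Fu12}.

\subsection{Continuous-Time Markov Chains}

\begin{definition}
A \emph{CTMC} $(S,L,\mathbf{P},\lambda,\mathcal{L})$ consists of finite sets $S$ of states and $L$ of labels, a stochastic matrix $\mathbf{P}$ on $S$, exit rates $\lambda:S\to\mathbb{R}_{>0}$ and a labelling $\mathcal{L}:S\to L$.
\end{definition}

A CTMC generates a random path $s_0t_0s_1t_1\dots$ as follows. Given the history $\mathcal{F}_i$, which consists of $s_0,t_0,\dots,t_{i-1},s_i$, the delay $t_i$ is exponential with rate $\lambda(s_i)$, and $s_{i+1}$ is drawn independently from $\mathbf{P}(s_i,\cdot)$. The \emph{time stamps} are $\tau_i:=t_0+\dots+t_{i-1}$, so $\tau_0=0$. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme rates, and $p_{\min}$ for the least positive entry of $\mathbf{P}$.

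\subsection{Deterministic Timed Automata}

A \emph{valuation} of a finite set $\X$ of clocks is a vector $\eta\in\mathbb{R}_{\ge0}^{\X}$. We get $\eta+t$ by adding $t$ to every clock, and $\eta[X:=0]$ by setting the clocks in $X$ to zero. A \emph{guard} is a finite conjunction of constraints $x\bowtie c$ with $x\in\X$, $c\in\mathbb{N}_0$ and ${\bowtie}\in\{<,\le,>,\ge\}$.

\begin{definition}
A \emph{DTA} $(Q,L,\X,\Delta,F)$ has a finite set $Q$ of locations, final locations $F\subseteq Q$, and a finite set $\Delta$ of rules $(q,b,g,X,q')$, where $q,q'\in Q$, $b\in L$, $g$ is a guard and $X\subseteq\X$. For all $q$, $b$ and $\eta$, exactly one rule $(q,b,g,X,q')$ is \emph{enabled}, meaning that $\eta$ satisfies $g$.
\end{definition}

Fix a CTMC and a DTA over the same labels. Let $T_x$ be the largest constant compared with $x$ in a guard, and let $T:=\max_xT_x$. Empty maxima are $0$.

A \emph{configuration} is a triple $v=(s,q,\eta)$; it is \emph{final} if $q\in F$. Put $v+t:=(s,q,\eta+t)$, and let $v\oplus t$ be $v+t$ with each clock $x$ capped at $T_x$. The \emph{jump} of $v$ to a state $u$ is
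\[
J_u(v):=(u,q',\eta[X:=0]),\qquad\text{where $(q,\mathcal{L}(s),g,X,q')$ is enabled at $\eta$.}
\]
We also need $J^+_u(v):=\lim_{\epsilon\downarrow0}J_u(v+\epsilon)$. It applies to $\eta$ the rule that is enabled at $\eta+\epsilon$ for all small $\epsilon>0$, and is written $v^+_u$ in~\cite{Fu12}.

The \emph{run} from $v$ is the sequence $v_i=(s_i,q_i,\eta_i)$ with $v_0=v$ and $v_{i+1}=J_{s_{i+1}}(v_i+t_i)$. The maps $J_u$ are Borel, so the $v_i$ are random variables, and they form a Markov chain. We write $\PP_v$ and $\E_v$ for probability and expectation. The \emph{acceptance probability} is
\[
\prob(v):=\PP_v(\text{some $v_i$ is final}).
\]

\section{The Product Region Graph and The Decision Time}

This section concerns only the continuous model. We describe the configurations from which acceptance is still possible, and bound how long the outcome stays open.

\subsection{The Product Region Graph}

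Write $\eta\sim\eta'$ if the two valuations satisfy the same constraints $x\bowtie c$ with $c\in\{0,\dots,T_x\}$, and order in the same way the fractional parts of the clocks $x$ with value at most $T_x$. The finitely many classes of $\sim$ are the \emph{regions}. We use two standard facts~\cite{AD94}.
\begin{itemize}\itemsep0pt
\item[(R1)] Each region is defined by a conjunction of inequalities $x\bowtie c$ and $x-y\bowtie c$ with $c\in\mathbb{Z}$.
\item[(R2)] If $\eta\sim\eta'$, then both enable the same rules, $\eta[X:=0]\sim\eta'[X:=0]$ for all $X$, and for each $t>0$ there is $t'>0$ with $\eta+t\sim\eta'+t'$.
\end{itemize}
A valuation $\eta$ is \emph{marginal} if $\eta(x)\in\{0,\dots,T_x\}$ for some $x$. A step from $v=(s,q,\eta)$ to $J_u(v+t)$ is \emph{proper} if $t>0$, $\mathbf{P}(s,u)>0$ and $\eta+t$ is not marginal. Only finitely many delays are excluded, so almost surely every step of a run is proper.

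\begin{definition}
For $v=(s,q,\eta)$ let $[v]:=(s,q,[\eta]_\sim)$. The \emph{product region graph} $G$ has the set $V$ of all $[v]$ as its vertices, and an edge $[v]\to[v']$ for every proper step from $v$ to $v'$. A configuration $v$ is \emph{dead} if no final vertex is reachable from $[v]$. It is \emph{decided} if it is dead or final.
\end{definition}

Let $\ell$ be the number of non-final vertices. A \emph{witness} from $v$ is a finite sequence of proper steps from $v$ to a final configuration. By (R2), every path of $G$ from $[v]$ lifts to proper steps from $v$. Hence $v$ has a witness iff it is not dead, and it then has one with at most $\ell$ steps.

Consider a witness from $(s,q,\eta)$ with time stamps $0=\tau_0<\tau_1<\dots<\tau_n$. Its $j$-th step tests the clock $x$ at the value $\tau_j-\tau_i$ if $x$ was last reset by the $i$-th step, $i<j$, and at $\eta(x)+\tau_j$ if $x$ has not been reset. Call these values the \emph{readings} of $x$.

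\begin{lemma}\label{lem:retime}
Change $\eta$ and $\tau_1,\dots,\tau_n$ so that the time stamps remain strictly increasing and each reading of each clock $x$ stays in its connected component of $\mathbb{R}\setminus\{0,\dots,T_x\}$. With the same states, the result is again a witness.
\end{lemma}
\begin{proof}
Suppose the first $j-1$ rules are unchanged. Then the $j$-th step tests the changed readings. These are non-marginal and satisfy the same guards as before, so the $j$-th rule is unchanged as well.
\end{proof}

\begin{lemma}\label{lem:dead}
The dead configurations form a closed set. If $v=(s,q,\eta)$ is dead, then so are $v\oplus t$ for $t\ge0$, and $J^+_u(v)$ for $\mathbf{P}(s,u)>0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:retime}, a witness survives small changes of the initial valuation, which gives closedness. A witness from $v\oplus t$ also works from $v+t$, since a reading of $x$ that differs exceeds $T_x$ in both. Lengthening its first delay by $t$ would give a witness from $v$. Finally, for small $\epsilon>0$ the step from $v$ to $J_u(v+\epsilon)$ is proper, so $J^+_u(v)$ is a limit of dead configurations.
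\end{proof}

The second assertion is \cite[Lemma~5]{Fu12}, whose proof there uses Lipschitz continuity. The next lemma takes the place of $\delta$-wide paths.

\begin{lemma}\label{lem:simplex}
Let $w=(s,q,\eta)$ be undecided, with $\eta(x)\ge T_x$ for all $x$. There are $n$ with $1\le n\le\ell$, states $s=s_0,s_1,\dots,s_n$ and a set $\Theta\subseteq\mathbb{R}^n$ such that:
\begin{enumerate}\itemsep0pt
\item each $(\tau_1,\dots,\tau_n)\in\Theta$ gives the time stamps of a witness from $w$ through these states, and has $\tau_n<nT+1$;
\item $\Theta$ has volume $1/n!$ and meets $(\frac1m\mathbb{Z})^n$ for every integer $m>n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a witness with $n\le\ell$ steps; we apply Lemma~\ref{lem:retime} three times. First replace every delay greater than $T$ by $T+\frac1{2n}$. An affected reading has such a delay as a summand, so it stays above $T$. Now $\tau_n<nT+1$. Next perturb $\tau_1,\dots,\tau_n$ slightly, keeping this inequality, so that their fractional parts are nonzero and distinct.

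Finally let $\Theta$ consist of all vectors with these integer parts whose fractional parts are nonzero and in the same strict order. On $\Theta$, each $\tau_j-\tau_i$ with $0\le i<j\le n$ stays strictly between the same two consecutive integers, and $\eta(x)+\tau_j>T_x$. This proves~(1). Up to an integer translation and a permutation of coordinates, $\Theta$ is the simplex $\{0<y_1<\dots<y_n<1\}$. It has volume $1/n!$ and contains $(\frac1m,\dots,\frac nm)$ for $m>n$.
\end{proof}

\subsection{The Decision Time}

The \emph{decision time} of a run is $\sigma:=\inf\{i\mid v_i\text{ is decided}\}$. We bound it in terms of the constant of~\cite{Fu12},
\[
\cc:=e^{-\lambda_{\max}T}\cdot p_{\min}\cdot\frac{\lambda_{\min}}{2|V|^2+\lambda_{\min}}\enskip.
\]

\begin{proposition}\label{prop:time}
Every configuration $v$ satisfies $\E_v[\sigma]\le\ell\cdot e^{\lambda_{\max}(T+1)}\cdot\cc^{-\ell}$.
\end{proposition}
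\begin{proof}
We may assume that $v$ is undecided, so $\ell\ge1$. The event $t_0>T$ has probability at least $e^{-\lambda_{\max}T}$. Given this event, by memorylessness, $v_1,v_2,\dots$ are distributed as in the run from $w:=v+T$. If $w$ is dead, then $v_1$ is almost surely dead. Otherwise apply Lemma~\ref{lem:simplex} to $w$. The passage from delays to time stamps preserves volume, so the run from $w$ is final at step $n$ with probability at least
\[
\int_\Theta\prod_{i=0}^{n-1}\mathbf{P}(s_i,s_{i+1})\,\lambda(s_i)\,e^{-\lambda(s_i)(\tau_{i+1}-\tau_i)}\,\mathrm{d}\tau
\ \ge\ \frac{(p_{\min}\lambda_{\min})^n}{n!}\,e^{-\lambda_{\max}(nT+1)}.
\]
As $n!\le|V|^n$, this is at least $e^{-\lambda_{\max}}\cc^{n}$. Thus $\PP_v(\sigma\le\ell)\ge\delta:=e^{-\lambda_{\max}(T+1)}\cc^{\ell}$ for all $v$. The Markov property gives $\PP_v(\sigma>j\ell)\le(1-\delta)^j$, whence $\E_v[\sigma]\le\ell/\delta$.
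\end{proof}

In particular $\sigma$ is almost surely finite. Proper steps from a dead configuration never reach a final one, so
\begin{equation}\label{eq:prob}
\prob(v)=\PP_v(v_\sigma\text{ is final}).
\end{equation}

\section{Finite Difference Methods}

Throughout this section $m\ge|V|$ is an integer and $\rho:=1/m$.

\subsection{The Approximation Scheme}

Call a configuration \emph{digital} if all its clock values are multiples of $\rho$. The \emph{grid} $\mathsf{D}_m$ is the finite set of digital configurations with $\eta(x)\le T_x$ for all $x$.

\begin{definition}[\cite{Fu12}]
The scheme $\Gamma_m$ is the following linear system for $h:\mathsf{D}_m\to\mathbb{R}$. If $v$ is dead then $h(v)=0$, and if $v$ is final then $h(v)=1$. If $v=(s,q,\eta)$ is undecided then, with $a:=\rho\lambda(s)$,
\begin{equation}\label{eq:scheme}
h(v)=\frac{1}{1+a}\,h(v\oplus\rho)+\frac{a}{1+a}\sum_{u\in S}\mathbf{P}(s,u)\,h(J^+_u(v)).
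\end{equation}
\end{definition}

\begin{remark}
The matrix equation $\mu=\mathbf{C}\mu+\mathbf{d}$ of \cite[Theorem~6]{Fu12} is this system, with the values $0$ and $1$ substituted and with the terms in $h(v)$ collected when $v\oplus\rho=v$.
\end{remark}

Write $\overline{v}:=v\oplus0$. Since guards do not distinguish values of $x$ above $T_x$,
\begin{equation}\label{eq:cap}
\overline{v+t}=\overline{v}\oplus t\qquad\text{and}\qquad\overline{J^+_u(v)}=J^+_u(\overline{v}).
\end{equation}

\begin{proposition}\label{prop:unique}
$\Gamma_m$ has a unique solution $h$, and $0\le h\le1$.
\end{proposition}
\begin{proof}
Let $(Z_k)$ be the Markov chain on $\mathsf{D}_m$ in which decided points are absorbing and the coefficients in~\eqref{eq:scheme} are the other transition probabilities. We claim that it can be absorbed from every $v$. Unless absorbed earlier, it can reach $w:=v\oplus T$ by $mT$ time steps. If $w$ is undecided, then $G$ has a final vertex, so $\ell<|V|\le m$. Lemma~\ref{lem:simplex} then gives a witness $w=w_0,\dots,w_n$ whose delays are multiples of $\rho$. Its jumps occur at non-marginal valuations, where $J_u=J_u^+$. By~\eqref{eq:cap}, the chain can therefore follow $\overline{w_0},\dots,\overline{w_n}$ until it is absorbed, which proves the claim.

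The chain is finite, so absorption is almost sure. Any solution satisfies $h(v)=\E[h(Z_k)\mid Z_0=v]$ for all $k$. Letting $k\to\infty$ shows that $h(v)$ is the probability of absorption in a final point. Conditioning on the first move shows that this probability is a solution.
\end{proof}

Extend $h$ to all digital configurations by $h(v):=h(\overline v)$. By Lemma~\ref{lem:dead}, $h$ still vanishes on the dead ones, and~\eqref{eq:scheme} also holds at dead grid points, where both sides are $0$. By~\eqref{eq:cap}, it thus holds at every non-final digital $v$, with $v+\rho$ in place of $v\oplus\rho$. Iterating it, and using that $h$ is bounded, we get for such $v$
\begin{equation}\label{eq:geom}
h(v)=\sum_{k\ge0}\gamma_k\,H_v(k),
\end{equation}
where
\[
\gamma_k:=\frac{a}{(1+a)^{k+1}}\qquad\text{and}\qquad H_v(k):=\sum_{u\in S}\mathbf{P}(s,u)\,h(J^+_u(v+k\rho))\in[0,1].
\]

\subsection{Analysis by Digital Clocks}

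Let $\phi(t):=\rho\lfloor t/\rho\rfloor$ for $t\in\mathbb{R}$. Along a run $v_i=(s_i,q_i,\eta_i)$ define
\[
\hat\eta_i(x):=\phi(\tau_i)-\phi(\tau_i-\eta_i(x)),\qquad\hat v_i:=(s_i,q_i,\hat\eta_i).
\]
Thus $\hat\eta_i(x)$ is what $x$ would show if it advanced by $\rho$ whenever absolute time reaches a multiple of $\rho$. The rules of the run are still chosen by the true clocks. Note that $\hat v_0=\lceil v_0\rceil$, where $\lceil v\rceil$ denotes $v$ with each clock rounded up to a multiple of $\rho$.

\begin{lemma}\label{lem:round}
If $v_i$ is dead, then so is $\hat v_i$.
\end{lemma}
\begin{proof}
The map $\phi$ is monotone and commutes with integer translations. So for $c\in\mathbb{Z}$, $t-t'\le c$ implies $\phi(t)-\phi(t')\le c$, and likewise for $\ge$. Hence $\hat\eta_i$ satisfies the non-strict versions of the inequalities (R1) that define the region of $\eta_i$. For $0<\epsilon\le1$, the valuation $\epsilon\eta_i+(1-\epsilon)\hat\eta_i$ then lies in that region. So $\hat v_i$ is a limit of dead configurations, and Lemma~\ref{lem:dead} applies.
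\end{proof}

\begin{proposition}\label{prop:step}
On the event that $v_i$ is not final,
\[
\bigl|\E_v[h(\hat v_{i+1})\mid\mathcal{F}_i]-h(\hat v_i)\bigr|\le(|\X|+2)\,\lambda_{\max}T\rho\enskip.
\]
\end{proposition}
\begin{proof}
Condition on $\mathcal{F}_i$ throughout, and put $a:=\rho\lambda(s_i)$ and $H:=H_{\hat v_i}$. Define $K\in\mathbb{N}_0$ by $K\rho=\phi(\tau_{i+1})-\phi(\tau_i)$, and let $\pi_k$ be the probability of $K=k$. This event confines $t_i$ to an interval of length $\rho$ to the right of $(k-1)\rho$. Since $e^a\ge1+a$,
\begin{equation}\label{eq:pi}
\pi_k\le a\,e^{-a\max\{k-1,0\}}\le\min\{a,\ (1+a)^2\gamma_k\}.
\end{equation}

We first compare the true jump with the digital one. Just before the jump, the digital valuation is $\xi:=\hat\eta_i+K\rho$. Its entry $\xi(x)=\phi(\tau_{i+1})-\phi(\tau_i-\eta_i(x))$ is a multiple of $\rho$ at distance less than $\rho$ from the true value $\eta_i(x)+t_i$. Suppose that $t_i>0$ and $\xi(x)\notin\{1,\dots,T_x\}$ for all $x$. Then, for $0<\epsilon<\rho$, the numbers $\eta_i(x)+t_i$ and $\xi(x)+\epsilon$ lie strictly on the same side of each of $0,\dots,T_x$. So $\eta_i+t_i$ and $\xi+\epsilon$ enable the same rule, and
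\[
\hat v_{i+1}=J^+_{s_{i+1}}(\hat v_i+K\rho).
\]
Apart from a null event, we have excluded at most $|\X|T$ values of $K$, each of probability at most $a$. As $0\le h\le1$ and $s_{i+1}$ is independent of $K$,
\begin{equation}\label{eq:err1}
\Bigl|\E_v[h(\hat v_{i+1})\mid\mathcal{F}_i]-\sum_k\pi_kH(k)\Bigr|\le|\X|\,Ta.
\end{equation}

Next we compare the probability distributions $\pi$ and $\gamma$. By~\eqref{eq:geom}, \eqref{eq:pi} and $0\le H\le1$,
\begin{equation}\label{eq:err2}
\Bigl|\sum_k\pi_kH(k)-h(\hat v_i)\Bigr|\le\sum_k\max\{\pi_k-\gamma_k,0\}\le1-(1+a)^{-2}\le2a.
\end{equation}
If $T=0$, then $H$ is constant by~\eqref{eq:cap}, and the left side of~\eqref{eq:err2} is $0$. As $T$ is an integer, that side is always at most $2Ta$. Adding~\eqref{eq:err1} completes the proof.
\end{proof}

We can now prove the main result. As in~\cite{Fu12}, let
\[
M_3:=2\,|\X|\,\lambda_{\max}^2\,T^2\,e^{\lambda_{\max}T}.
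\]

\begin{theorem}\label{thm:main}
For every integer $m\ge|V|$, with $\rho=1/m$, the scheme $\Gamma_m$ has a unique solution $h$, and all $v\in\mathsf{D}_m$ satisfy
\[
|h(v)-\prob(v)|\ \le\ (|\X|+2)\,\lambda_{\max}T\rho\cdot\E_v[\sigma]\ \le\ |V|\cdot\cc^{-|V|}\cdot M_3\,\rho\enskip.
\]
The same bounds hold for an arbitrary configuration $v$, with $h(\lceil v\rceil\oplus0)$ in place of $h(v)$.
\end{theorem}
\begin{proof}
Unique solvability is Proposition~\ref{prop:unique}. Consider the run from any $v$. Then $h(\hat v_0)=h(\lceil v\rceil\oplus0)$, which is $h(v)$ if $v\in\mathsf{D}_m$. The value $h(\hat v_\sigma)$ is $1$ if $v_\sigma$ is final, and by Lemma~\ref{lem:round} it is $0$ if $v_\sigma$ is dead. So~\eqref{eq:prob} gives
\[
\prob(v)-h(\hat v_0)=\E_v[h(\hat v_\sigma)-h(\hat v_0)]
=\sum_{i\ge0}\E_v\bigl[\mathbf{1}_{\{\sigma>i\}}\,(h(\hat v_{i+1})-h(\hat v_i))\bigr],
\]
where sum and expectation commute because $\E_v[\sigma]<\infty$. The event $\sigma>i$ is determined by $\mathcal{F}_i$ and implies that $v_i$ is not final. Proposition~\ref{prop:step} and $\sum_i\PP_v(\sigma>i)=\E_v[\sigma]$ now give the first inequality.

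It remains to compare constants. If $T=0$ or $F=\emptyset$, the middle term is $0$. Otherwise there is a clock and there are at least three regions, so $\ell\le|V|-3$. Moreover $e^{\lambda_{\max}(T+1)}\le e^{2\lambda_{\max}T}\le\cc^{-2}$. Proposition~\ref{prop:time} therefore yields $\E_v[\sigma]\le|V|\,\cc^{-|V|}\cdot\cc$. Since $\cc\le\lambda_{\max}/2$,
\[
(|\X|+2)\,\lambda_{\max}T\cdot\cc\ \le\ \tfrac32\,|\X|\,\lambda_{\max}^2T\ \le\ M_3,
\]
and the second inequality follows.
\end{proof}

Theorem~6 of~\cite{Fu12} is the unique solvability together with the outer inequality, for $m>2|V|^2$ and undecided $v\in\mathsf{D}_m$.

\section{Conclusion and Future Work}

We have derived Fu's theorem, for all $m\ge|V|$, from one simplex of witnesses and one estimate for a single jump. The argument bounds the error by a cost per jump times the expected decision time, and the latter does not depend on the grid. Our general bound on that time is still exponential in $|V|$. Any better bound for a particular class of models can be inserted into the first inequality of Theorem~\ref{thm:main}, and would certify a given accuracy on a coarser grid.

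\end{document}
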